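# Understanding Sharpness Concentration Beyond All Orders in a Minimalist Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) showed that gradient descent with step size $\eta$ on $\frac14(1-x^2y^2)^2$ takes a large local region of initializations to minima whose sharpness is within $O(\eta)$ of $2/\eta$. We ask how far these final sharpness values are from *one another*, and what their differences remember. We find the exact exponential order of their spread. It shrinks as the initialization gets sharper, but stops shrinking at $\sqrt5-1$ times the stability threshold. Beyond that point, chaotic trajectories included, the final sharpness values asymptotically fill an interval of half-width $C_*\eta^{-1/2}e^{-I_*/\eta^2}$, where $I_*\approx1.455$ is an explicit integral. For random initializations in the period-four regime, the position inside this interval converges to the arcsine law.

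## 1 Introduction

Gradient descent (GD) with step size $\eta$ often trains neural networks at the edge of stability, where the sharpness (the top Hessian eigenvalue) stays near $2/\eta$ (Cohen et al., 2021). Zhu et al. (2023) isolated a stronger effect, which they named *sharpness concentration*: very different initializations end at almost the same sharpness. For the degree-4 model
$$\mathcal L(x,y)=\tfrac14(1-x^2y^2)^2,$$
they proved that initializations in a local region end with sharpness in $(2/\eta-20\eta/3,\ 2/\eta)$. They also observed that sharper initializations first run backwards through a period-doubling cascade.

Their interval bounds the distance to $2/\eta$, but does not say how much of that distance depends on the initialization. How concentrated is sharpness concentration? Does GD forget more when it starts farther away, and what is the last thing it remembers?

The oscillations along the cascade are attracting, so one might expect every extra stage to erase more information. We show that this fails after the first stage. The period-four oscillation leaves a trace whose size does not decrease when the initialization gets sharper. The final sharpness records the timing of that oscillation through a sine function.

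### 1.1 Our Results

We measure an initialization by $u=\eta(x^2-y^2)$. Gradient flow would take it to sharpness about $2u/\eta$, so the edge of stability is at $u\approx1$. For $1<s\le\sqrt5-1$ put
$$I(s)=\int_1^s\frac{u^2}{2(u-1)}\log\frac1{|9-2(1+u)^2|}\,du,\qquad I_*=I(\sqrt5-1)\approx1.455 .$$

**Theorem 1.1 (Width of Sharpness Concentration, Informal).** *The final sharpness values of initializations with $s\le u<2$ have spread*
$$\exp\Big(-\frac{I(\min\{s,\sqrt5-1\})+o(1)}{\eta^2}\Big).$$
*If $s>\sqrt5-1$, they asymptotically fill an interval that does not depend on $s$ and has half-width $C_*\eta^{-1/2}e^{-I_*/\eta^2}$.*

**Theorem 1.2 (Arcsine Law, Informal).** *For a random initialization in the period-four regime, the rescaled position of the final sharpness in this interval converges in law to the sine of a uniform angle.*

The formal statements are in Section 3.2. They are asymptotic as $\eta\to0$. For a sense of scale, $e^{-I_*/\eta^2}$ is about $2\times10^{-16}$ at the step size $\eta=0.2$ used in the experiments of Zhu et al.

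### 1.2 Related Works

The closest work is Zhu et al. (2023). Besides their theorem, they give a heuristic differential equation near the edge. It predicts the center $2/\eta-\eta/2$ and an exponential attraction whose rate agrees with our $I'(1)=4$. It cannot see the sign change of the 2-step multiplier or the period-four regime, which together produce our results.

For related losses, Ahn et al. (2023) bound the gap to $2/\eta$ by powers of $\eta$. Song and Yun (2023) prove alignment with a period-two bifurcation curve and obtain the limiting sharpness up to a polynomial error. Gan (2026) proves convergence at the edge for a class of losses $l(xy)$, and Kreisler et al. (2023) find a monotone sharpness quantity for scalar networks. To our knowledge, the true size and the limiting distribution of the dependence on initialization have not been determined in any of these settings. The cubic map used below is classical; see Chen et al. (2024) and Hofmann (2026) for its role in GD and its 2-cycle.

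We borrow several ideas from dynamical systems. Slow passage through period doubling was studied by Baesens (1991), and the fourth-root amplitude scale of a slowly crossed bifurcation appears in Haberman (1979). Complex time is the standard tool for bifurcation delay (Neishtadt, 1987; Fruchard and Schäfke, 2003). A bounded periodic holomorphic function on a wide strip is nearly constant, and this principle is central to Lazutkin's approach to separatrix splitting (Gelfreich, 1999). We prove the versions of these ideas that we need.

## 2 Preliminaries and Notations

### 2.1 Gradient Descent on the Degree-4 Model

Let $d=xy$, $h=h(d)=d^3-d$ and $\varepsilon=\eta^2$. A GD step is $(x,y)\mapsto(x-\eta hy,\ y-\eta hx)$. In the coordinates $(u,d)$ it is exactly
$$F(u,d)=\Big(u(1-\varepsilon h^2),\ \ d(1+\varepsilon h^2)-h\sqrt{u^2+4\varepsilon d^2}\Big).\tag{1}$$
The global minima are $d=\pm1$, and their sharpness is
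$$\lambda=2(x^2+y^2)=\tfrac2\eta\sqrt{u^2+4\varepsilon}.\tag{2}$$
We use the symmetry $d\mapsto-d$ without further comment.

**Definition 1 (Final Sharpness Set).** A trajectory is *regular* if it never lands exactly on $d\in\{0,\pm1\}$. Fix $u_{\max}\in(3/2,2)$. For $1<s<u_{\max}$ let
$$\mathcal R(s)=\{s\le u\le u_{\max},\ |d|\le\sqrt2\}.$$
Let $\Lambda_\eta(s)$ be the set of limiting sharpness values $\lambda_\infty$ of regular trajectories starting in $\mathcal R(s)$.

The non-regular initializations lie on countably many algebraic curves, so they form a null set.

### 2.2 The Frozen Map and Its 2-Cycle

At $\varepsilon=0$, the variable $u$ is frozen and $d$ follows $f_u(d)=d-uh(d)$. Put
$$U_0(w)=\frac1{1-w^2},\qquad D(w)=\frac{w+\sqrt{4-3w^2}}2 .$$
Then $h(D(w))=w(1-w^2)$, so $f_u$ exchanges $D(w)$ and $D(-w)$ when $u=U_0(w)$. On this 2-cycle, the multiplier and the 2-step decrease of $u$ in units of $\varepsilon$ are
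$$m(u)=9-2(1+u)^2,\qquad v(u)=\frac{2(u-1)}{u^2}.$$
Thus $I(s)=-\int_1^s\log|m|\,du/v$. Two levels matter:
$$u_{\rm s}=3/\sqrt2-1\quad(m=0),\qquad\qquad u_{\rm f}=\sqrt5-1\quad(m=-1).$$

An attracting 4-cycle branches off for $u>u_{\rm f}$. Let $u_4\le3/2$ be maximal such that it continues as a hyperbolic attracting cycle on $(u_{\rm f},u_4)$. Numerically $u_4\approx1.288$; the proofs do not use this value.

## 3 The Final Sharpness of the Degree-4 Model

### 3.1 Approximating the 2-Step Updates

This subsection gives intuition only. Let $r$ be the displacement from the curve of 2-cycles. Two steps act roughly by
$$u\mapsto u-\varepsilon v(u),\qquad r\mapsto m(u)\,r .$$
A displacement at level $s$ therefore reaches the minimum multiplied by a product of multipliers, of size about $e^{-I(s)/\varepsilon}$.

Two events shape the outcome. At $u_{\rm f}$ the 4-cycle merges into the 2-cycle. This leaves an alternating displacement of size $\varepsilon^{1/4}$, however long the trajectory had followed the 4-cycle. At $u_{\rm s}$ the multiplier changes sign. The nearby factors are proportional to $\vartheta-j$, where $j$ runs over integers and $\vartheta$ is the fractional crossing time. Their product is proportional to $\sin\pi\vartheta$.

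The difficulty is that the resulting signal is exponentially small, while any finite expansion of the invariant curve has a polynomial error.

### 3.2 Width and Distribution of the Final Sharpness

**Theorem 3.1 (Exponent of Concentration).** *Fix $s\in(1,u_{\max})$. For small $\eta$, every regular trajectory from $\mathcal R(s)$ converges to a global minimum, and*
$$\lim_{\eta\to0}\eta^2\log\operatorname{diam}\Lambda_\eta(s)=-I(\min\{s,u_{\rm f}\}).$$

**Theorem 3.2 (Limiting Interval).** *There are a constant $C_*>0$ and a function $\lambda_*(\eta)=2/\eta-\eta/2+O(\eta^3)$ with the following property. Put*
$$A(\eta)=C_*\,\eta^{-1/2}e^{-I_*/\eta^2}.$$
*For every $s\in(u_{\rm f},u_{\max})$, the set $(\Lambda_\eta(s)-\lambda_*(\eta))/A(\eta)$ converges to $[-1,1]$ in Hausdorff distance as $\eta\to0$.*

**Theorem 3.3 (Arcsine Law).** *Let the initial $(u,d)$ have any fixed probability density on $(u_{\rm f},u_4)\times[-\sqrt2,\sqrt2]$. Then for $z\in[-1,1]$,*
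$$\lim_{\eta\to0}\ \mathbb P\Big(\frac{\lambda_\infty-\lambda_*(\eta)}{A(\eta)}\le z\Big)=\frac12+\frac{\arcsin z}\pi .$$

The complete proofs are in Appendix A. They follow the trajectory through three phases.

**Phase I (Capture).** Whatever happens in the chaotic range, a regular trajectory is close to the 2-cycle when $u$ reaches $u_{\rm f}$ (Lemma 2).

**Phase II (Leaving the 4-cycle).** The displacement left after crossing $u_{\rm f}$ has a universal upper bound, which trajectories that followed the 4-cycle attain (Lemma 3).

**Phase III (Convergence along the 2-cycle).** We continue the final value of $r$ to complex initial conditions. On an approximate invariant curve it is nearly periodic in a wide strip, and hence nearly constant. This makes the polynomial error a *relative* error (Proposition 6).

Finally, Lemma 7 shows that the timing is asymptotically uniform.

## 4 Discussion and Conclusion

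Sharpness concentration in the degree-4 model is more precise than any power of $\eta$, but its precision has a limit. Starting beyond $u=\sqrt5-1$ does not improve it, even in the leading constant.

Theorems 3.1 and 3.2 cover chaotic initializations, whereas the arcsine law is proved only in the period-four regime. Does the timing stay uniformly distributed after a passage through chaos? We have also not quantified how small $\eta$ must be, nor evaluated $C_*$ numerically from its formula in Appendix A.6. It would be interesting to know whether wider networks retain a similar timing.

## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via the edge of stability. NeurIPS, 2023.
- D. J. Allwright. Hypergraphic functions and bifurcations in recurrence relations. SIAM J. Appl. Math. 34, 1978.
- C. Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D 53, 1991.
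- X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. TMLR, 2024.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- A. Fruchard, R. Schäfke. Bifurcation delay and difference equations. Nonlinearity 16, 2003.
- E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.
- V. Gelfreich. A proof of the exponentially small transversality of the separatrices for the standard map. Comm. Math. Phys. 201, 1999.
- J. Guckenheimer. Sensitive dependence to initial conditions for one dimensional maps. Comm. Math. Phys. 70, 1979.
- R. Haberman. Slowly varying jump and transition phenomena associated with algebraic bifurcation problems. SIAM J. Appl. Math. 37, 1979.
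- T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
- I. Kreisler, M. S. Nacson, D. Soudry, Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
- A. Neishtadt. Persistence of stability loss for dynamical bifurcations I. Differential Equations 23, 1987.
- D. Singer. Stable orbits and bifurcation of maps of the interval. SIAM J. Appl. Math. 35, 1978.
- M. Song, C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
- X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR, 2023. arXiv:2210.03294.

## A Theoretical Analysis of the Final Sharpness

Throughout, $\varepsilon$ is small, $K$ is a large fixed integer, and $\rho=\varepsilon^K$. Constants $c,C$ and those in $O(\cdot)$ may depend on $K$.

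We write $\widetilde O(B)$ for a quantity bounded by $\varepsilon^{-C_0}B$ for small $\varepsilon$, where the exponent $C_0$ is **independent of $K$**. Finitely many such exponents occur, so we can fix $K$ such that every $\widetilde O(\rho)$ below is $O(\varepsilon^3)$.

The letter $P$ denotes a bounded holomorphic function of the current coordinates and $\varepsilon$, real for real arguments. It may change between occurrences. A bar denotes the image under $T=F^2$.

The map $f_u$ has negative Schwarzian derivative, because $f_u'$ has two distinct real zeros. We use two classical facts about $C^3$ self-maps $g$ of a compact interval that have at most one critical point, a maximum, and negative Schwarzian elsewhere.

- **(F1)** (Singer, 1978; Allwright, 1978.) If $g$ has a unique fixed point and its multiplier lies in $[-1,1)$, then that point is asymptotically stable and attracts the whole interval.
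- **(F2)** (Guckenheimer, 1979.) If $g$ maps both endpoints to a repelling fixed endpoint and has a hyperbolic attracting cycle, then that cycle attracts almost every point.

### A.1 2-Step Dynamics Near the 2-Cycle

**Lemma 1 (Normal Form).** *Fix $w_0<1/2$. On a fixed complex neighborhood of $\{(U_0(w),D(w)):|w|\le w_0\}$, write $d=D(w)$. There are coordinates*
$$r=u-U(w,\varepsilon),\qquad \zeta=we^{\chi(w,\varepsilon)},$$
*holomorphic also in $\varepsilon$, and a real polynomial $\delta=\varepsilon+O(\varepsilon^2)$, such that with $\tau=\log\zeta$,*
$$\bar\tau=\tau-\delta+rP+\rho^2P,\qquad \bar r=Mr+\zeta^2(r^2P+\rho^2P).\tag{3}$$
*Here $M=M(\zeta,\varepsilon)=1+\zeta^2P$. At $\varepsilon=0$ we have $U=U_0$, and along the curve $M=m(u)$ and $d\tau=du/v(u)$.*

*Proof.* For $|w|<1/2$ we have $|3w|<|4-3w^2|^{1/2}$. Hence $\operatorname{Re}D'>0$, and $w$ is a coordinate. Near the curve, one step has the form
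$$(u,w)\mapsto\big(u-\varepsilon uw^2(1-w^2)^2,\ W(u,w,\varepsilon)\big),$$
with $W(u,0,\varepsilon)=0$ and $W(U_0(w),w,0)=-w$.

*The graph $U$.* Define the defect of a graph $U$ as the value of $u-U(w)$ at the image of $(U(w),w)$. It vanishes at $w=0$. Suppose it equals $\varepsilon^jg(w)+O(\varepsilon^{j+1})$ with $j\ge1$. Adding $\varepsilon^jU_j$ to $U$ adds $\kappa(w)U_j(w)-U_j(-w)$ to $g$, where
$$\kappa(w)=1-U_0'(-w)\,\partial_uW(U_0(w),w,0)=1+O(w^2).$$
The frozen map multiplies $u-U_0(w)$ by $\kappa(w)$ to first order, so $\kappa(w)\kappa(-w)=m$. We therefore cancel $g$ by taking
$$U_j(w)=\frac{g(-w)+\kappa(-w)g(w)}{1-m},\qquad 1-m=\frac{2w^2(4-3w^2)}{(1-w^2)^2}.$$
The numerator is $O(w^2)$ because $g(0)=0$. Thus $U_j$ is holomorphic on $|w|<1/2$.

The sum $U=\sum_{j<2K}\varepsilon^jU_j$ has defect $O(\rho^2)$. Differentiating the defect at $w=0$ gives $(2+O(\varepsilon))\,\partial_wU(0,\varepsilon)=O(\varepsilon^{2K})$. Since $\partial_wU(0,\varepsilon)$ is a polynomial of degree below $2K$, it vanishes. Consequently
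$$\bar r-r=(\bar u-u)-(U(\bar w)-U(w))$$
is divisible by $w^2$. This gives the second equation of (3).

*The time $\tau$.* On $r=0$ write $\bar w=we^{-\varepsilon\beta(w,\varepsilon)}$. From $\bar u-u=-\varepsilon v+O(\varepsilon^2)$ we get $\beta(w,0)=v/(wU_0')=(1-w^2)^3$. We solve
$$-\varepsilon\beta+\chi(\bar w)-\chi(w)=-\delta+O(\rho^2)$$
with $\chi=\sum\varepsilon^j\chi_j$, $\chi_j(0)=0$ and $\delta=\sum\varepsilon^{j+1}\delta_j$. At each order the equation is $\beta(w,0)\,w\chi_j'=\delta_j+(\text{known function})$. We choose $\delta_j$ so that the right side vanishes at $0$, and integrate.

At leading order, $\delta_0=1$ and $w\,\partial_w\zeta/\zeta=(1-w^2)^{-3}$. This has positive real part on $|w|<1/2$. So $\zeta$ is starlike, hence univalent, at $\varepsilon=0$, and it remains a coordinate on compact subdiscs for small $\varepsilon$. ∎

We take $w_0$ close to $1/2$. We write $M(\tau)$, and $m(\tau)$ for its value at $\varepsilon=0$. Then $M=m+O(\varepsilon|\zeta|^2)$. For small $\varepsilon$ this constant can be taken independent of $K$, since low-order coefficients do not depend on where we truncate.

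Let $\tau_{\rm s},\tau_{\rm f}$ be the real points where $m=0,-1$. Let $t_{\rm s},t_{\rm f}$ be the real points, within $O(\varepsilon)$ of these, where $M=0,-1$.

### A.2 Phase I: Capture by the 2-Cycle

**Lemma 2.** *Let $1<\sigma\le u_{\rm f}$ and $\sigma<s$, and let $\mathcal N$ be a neighborhood of the 2-cycle of $f_\sigma$. For all small $\theta>0$ and then all small $\varepsilon$, every regular trajectory from $\mathcal R(s)$ crosses the levels $|u-\sigma|\le\theta$ and has $|d|\in\mathcal N$ while doing so.*

*Proof.* For $1\le u\le u_{\max}$,
$$\max_{|d|\le\sqrt2}|f_u(d)|=\max\Big\{\sqrt{\tfrac{4(1+u)^3}{27u}},\ \sqrt2(u-1)\Big\}<\sqrt2 .$$
So $|d|\le\sqrt2$ persists while $u\ge1$, and $u$ decreases in steps of size $O(\varepsilon)$.

For $u\ge\sigma-\theta>1$, each step near $0$ or $\pm1$ expands the distance from $d$ to that point by a fixed factor greater than one. If $u$ never fell below $\sigma-\theta$, then $\sum h(d_k)^2<\infty$ by (1). Then $d_k$ would converge to one of these three points, and so would land on it exactly. This contradicts regularity.

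Let $J=[0.65,1.16]$. For $1\le u\le1.237$, direct evaluation shows that:

- $|f_u|<1.16$ on $[-\sqrt2,\sqrt2]$;
- $|f_u(d)|\ge1.57|d|$ for $|d|\le0.65$;
- $f_u(J)\subset\operatorname{int}J$.

Also $f_u(d)-1=(d-1)(1-ud(d+1))$, so $f_u$ exchanges the two sides of $1$ in $J$. Thus $f_\sigma^2$ preserves $[1+b,1.16]$ for all small $b>0$. It has at most one critical point there, a maximum. Its nine fixed points on the line are $0$, $\pm1$, $\pm D(\pm w)$ and $\pm\sqrt{1+2/\sigma}$, and only one lies in this interval. By (F1), the 2-cycle is asymptotically stable and attracts $J\setminus\{1\}$.

Choose a neighborhood of the cycle inside $\mathcal N$ whose closure $f_\sigma$ maps into its interior. It is trapping for all nearby maps too.

Follow a trajectory from the first time $u\le\sigma+2\theta$. After one step $|d|\le1.16$. If $|d|<0.65$, it grows geometrically until it enters $J$. If it is then close to $1$, its distance from $1$ grows geometrically until it lies in a fixed compact subset of $J\setminus\{1\}$. A bounded number of further steps brings it into the trapping neighborhood. Each stage contributes $O(1)$ to $\sum h^2$. So $u$ has dropped by only $O(\varepsilon)$, and the capture occurs before $u\le\sigma+\theta$. ∎

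### A.3 Phase II: Crossing the Level $u_{\rm f}$

We sample every second step, on the branch $w>0$. Near $u_{\rm f}$, let $t$ be the $\tau$-coordinate of the point on $r=0$ that has the same $u$. Thus $t=\tau+rP$ depends only on $(u,\varepsilon)$, and $\bar t-t$ is divisible by $\varepsilon$.

Since $m^2\ne m$ here, a substitution $\xi=r+b(t)r^2$ removes the quadratic term of the frozen map. Then (3) becomes
$$\bar t=t-\delta+\varepsilon\xi P+\rho^2P,\qquad
\bar\xi=M(t)\,\xi\,\big(1-\ell(t,\xi)\xi^2+\varepsilon\xi P\big)+\rho^2P,\tag{4}$$
with $\ell$ analytic. Put $\ell_0=\ell(\tau_{\rm f},0)$. The frozen map has Schwarzian $-6\ell_0$ at this fixed point. When the multiplier is $-1$, the sign of the Schwarzian is invariant under conjugacy, so $\ell_0>0$.

The slope of $\log|m(\tau)|$ at $\tau_{\rm f}$ is $\mu=v(u_{\rm f})|m'(u_{\rm f})|=5-\sqrt5$. Define
$$\omega=\sqrt{\frac{2K\varepsilon\log(1/\varepsilon)}\mu},\qquad t_1=t_{\rm f}-\omega,\qquad c_0=\frac{(\mu/\pi)^{1/4}}{\sqrt{2\ell_0}} .$$
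Call $t_1-3\delta\le t\le t_{\rm f}+\omega$ the *window*.

**Lemma 3 (Universal Amplitude).** *Let $s>u_{\rm f}$. Uniformly over regular trajectories from $\mathcal R(s)$, we have $\xi^2=O(\omega)$ in the window, and the iterates with $|t-t_1|\le3\delta$ satisfy*
$$|r|=(\alpha+o(1))\,c_0\,\varepsilon^{1/4}\rho .$$
*Here $\alpha\in[0,1]$ depends on the trajectory. If $|\xi|\ge\varepsilon$ on entering the window, we can take $\alpha=1$, and $|\xi|\ge\varepsilon\rho$ throughout the window.*

*Proof.* By Lemma 2, $|\xi|$ is below any prescribed constant when $|t-t_{\rm f}|\le2\omega$. In that range,
$$|\bar\xi|\le|\xi|(1+C\omega-\ell_0\xi^2/2)+C\rho^2 .$$
While $\xi^2$ exceeds a large multiple of $\omega$, each step increases $\xi^{-2}$ by at least a constant. There are at least $c\omega/\varepsilon\gg1/\omega$ steps between $t_{\rm f}+2\omega$ and $t_{\rm f}+\omega$. So $\xi^2=O(\omega)$ on entering the window, and this bound persists.

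Put $Y(t)=\exp(-\mu(t-t_{\rm f})^2/(2\varepsilon))$. It equals $(1+o(1))\rho$ at both ends of the window. By (4),
$$Y(\bar t)/Y(t)=|M(t)|\,(1+O(\omega^{3/2})).$$
The window has $O(\omega/\varepsilon)$ steps and $\omega^{5/2}/\varepsilon\to0$, so these relative errors multiply to $1+o(1)$.

Suppose $|\xi|<\rho^{3/2}$ at some step. We always have
$$|\bar\xi|/Y(\bar t)\le(1+O(\omega^{3/2}))\,|\xi|/Y(t)+O(\rho),$$
so $|\xi|/Y$ stays $O(\rho^{1/2})$. The claim then holds with $\alpha=0$.

As long as $|\xi|\ge\rho^{3/2}$, the quantity $Z=Y^2/\xi^2$ satisfies
$$\bar Z=(1+O(\omega^{3/2}))\big(Z+(2\ell_0+o(1))Y^2\big).$$
The sum of $Y^2$ is a Gaussian Riemann sum, which gives
$$Z_{\rm out}=(1+o(1))\Big(Z_{\rm in}+2\ell_0\sqrt{\pi/(\mu\varepsilon)}\Big).$$
This is the claim with $\alpha=(1+c_0^2\sqrt\varepsilon\,Z_{\rm in})^{-1/2}$.

If $|\xi_{\rm in}|\ge\varepsilon$, then $Z_{\rm in}=o(1)$. Inductively $Z=O(\varepsilon^{-1/2})$, so $|\xi|\ge c\,\varepsilon^{1/4}\rho$ throughout. ∎

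### A.4 Phase III: Convergence Along the 2-Cycle

#### A.4.1 The Complex Region of Contraction

Consider the complex levels $u=-1+\sqrt{(9-m)/2}$ with $|m|\le1$. They satisfy $\operatorname{Re}u\ge1$. Since $1-m=2(u-1)(u+3)$, they also satisfy $|w|^2=|u-1|/|u|<1/4$. So Lemma 1 covers this compact set.

Remove $u=1$ and take the branch $\operatorname{Re}w>0$. Let $\mathcal S$ be the image of this set in the frozen coordinate $\tau$. Write $q=\operatorname{Im}\tau$.

**Lemma 4.** *There is a smooth even function $X$ with $X(0)=\tau_{\rm f}$ and*
$$\mathcal S=\{\tau:\ |q|<\pi/4,\ \operatorname{Re}\tau\le X(q)\}.$$
*The function $a(\tau)=-\int_0^\infty\log|m(\tau-z)|\,dz$ is continuous on $\mathcal S$ and equals $I(u)$ on the real axis. Off that axis,*
$$da=-\log|m|\ d\operatorname{Re}\tau+\arg m\ dq,\qquad|\arg m|<\pi.\tag{5}$$
*Moreover $I_*\le\pi^2/4$.*

*Proof.* On the upper boundary write $m=e^{-i\varphi}$ with $0<\varphi\le\pi$. From $\operatorname{Im}m=-4\operatorname{Re}(1+u)\operatorname{Im}u$ we get $0\le\operatorname{Im}u\le\varphi/8$. Now
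$$\frac{d\log m}{d\tau}=(1-e^{i\varphi})\,\frac{4(1+u)}{u^2(u+3)} .$$
The first factor has argument $(\varphi-\pi)/2$, and the second has argument in $[-\varphi/4,0]$. So the product has positive real part.

It follows that $q$ is strictly monotone along the boundary, and that leftward horizontal rays point into $\mathcal S$. As $\varphi\to0$ we have $u-1\sim i\varphi/8$ and $\tau=\frac12\log(u-1)+o(1)$, so $q\to\pi/4$. This gives the shape of $\mathcal S$.

In each open half of $\mathcal S$, $m$ is not real. There $a$ is the real part of a primitive of $-\log m$, which gives (5). Continuity holds because the only singularity of the integrand is logarithmic.

Along the boundary, (5) gives $|da/dq|\le\pi$. Since $a$ runs from $I_*$ at $q=0$ to $0$ at $q=\pi/4$, we get $I_*\le\pi^2/4$. ∎

#### A.4.2 The Product of Multipliers

Put
$$\Pi(\tau)=\prod_{j\ge0}M(\tau-j\delta),\qquad \Pi_+(\tau)=\prod_{j\ge0}\max\{|M(\tau-j\delta)|,\varepsilon\}.$$

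**Lemma 5.** *(i) Uniformly on $\mathcal S$, $\log\Pi_+=-a/\varepsilon+O(\log(1/\varepsilon))$, with a constant independent of $K$.*

*(ii) There is a constant $I_1$ such that, for real $\tau=t_1+O(\delta)$,*
$$\Pi(\tau)=-(2+o(1))\,\rho^{-1}e^{I_1-I_*/\varepsilon}\,\sin\frac{\pi(\tau-t_{\rm s})}\delta .$$

*Proof.* (i) We have $|M|\ge c\min\{1,|\tau-t_{\rm s}|\}$ and $\partial_\tau M=O(|\zeta|^2)$. So $\log\max\{|M|,\varepsilon\}$ has total variation $O(\log(1/\varepsilon))$ on each leftward ray. This bounds the difference between its sum and $\delta^{-1}$ times its integral. Replacing the integrand by $\log|m|$ changes the integral by $O(\varepsilon\log(1/\varepsilon))$. Finally $\delta^{-1}=\varepsilon^{-1}+O(1)$.

(ii) Split the product at a grid point a fixed distance to the left of $\tau_{\rm s}$. On the bounded part write $M(z)=(z-t_{\rm s})\widehat M(z)$, with $\widehat M$ smooth and nonzero. This shows that $\int_{-\infty}^{t_{\rm f}}\log|M|$ is smooth in $\varepsilon$. So we can define $I_1$ by
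$$\delta^{-1}\int_{-\infty}^{t_{\rm f}}\log|M|=-I_*/\varepsilon+I_1+o(1).\tag{6}$$

For $\log|\widehat M|$, and for $\log|M|$ on the unbounded part, the trapezoidal sum equals $\delta^{-1}$ times the integral, up to $O(\delta)$. For the linear factor use
$$\prod_{j=0}^n|\vartheta-j|=\frac{|\sin\pi\vartheta|}\pi\,\Gamma(\vartheta+1)\Gamma(n-\vartheta+1),\qquad\vartheta=\frac{\tau-t_{\rm s}}\delta .$$
By Stirling's formula, its trapezoidal sum has the extra term $\log|2\sin\pi\vartheta|+O(\delta)$. Hence
$$|\Pi(\tau)|=(2+o(1))\,|\sin\pi\vartheta|\,|M(\tau)|^{1/2}\exp\Big(\delta^{-1}\int_{-\infty}^\tau\log|M|\Big).$$
Here $|M(\tau)|\to1$ and $\delta^{-1}\int_\tau^{t_{\rm f}}\log|M|=\log\rho+o(1)$. For non-integer $\vartheta$ exactly $\lfloor\vartheta\rfloor+1$ factors are negative, which gives the sign. ∎

#### A.4.3 The Endpoint Formula

**Proposition 6.** *For $\tau\in\mathcal S$ and $|r|\le\rho$, the $T$-orbit of $(\tau,r)$ converges to a point with $\zeta=0$ and $r=E(\tau,r)=O(\rho)$.*

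*Let $\tau_1=\tau_1(\varepsilon)\le\tau_{\rm f}-\sqrt\varepsilon$ be real, with a finite limit other than $\tau_{\rm s}$. Then, for real $|\tau-\tau_1|\le4\delta$ and $|r|\le\rho$,*
$$E(\tau,r)=E(\tau_1,0)+r\,\Pi(\tau)+\widetilde O\big(\rho^2e^{-a(\tau_1)/\varepsilon}\big).$$

*Proof.* **Step 1: Convergence.** Put $e_j=e^{-\varepsilon j}$ and $M_j=M(\tau-j\delta)$. The leftward ray from $\tau$ stays in $\mathcal S$, so $|M_j|\le1+C\varepsilon e_j$.

As long as $|r_j|\le\rho/\varepsilon$, equation (3) gives $\tau_j=\tau-j\delta+O(j\rho/\varepsilon)$. The orbit therefore stays in the chart, with
$$|\zeta_j|^2\le Ce_j^{3/2},\qquad M(\tau_j)=M_j+\widetilde O(\rho e_j).$$
Thus $|r_{j+1}|\le(1+C\varepsilon e_j)|r_j|+C\rho^2e_j$. Since $\sum e_j=O(1/\varepsilon)$, we get $r_j=O(\rho)$, which closes the induction.

Also $r_{j+1}-r_j=O(\rho e_j)$. So $E=\lim r_j$ exists, is holomorphic in the interior of its domain, and is constant along orbits.

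**Step 2: The contracting direction.** Along the orbit,
$$DT(\tau_j,r_j)=\begin{pmatrix}1+A_j&B_j\\ C_j&M_j+D_j\end{pmatrix},$$
where $A_j=O(\rho e_j^{1/2})$, $B_j=O(1)$ and $C_j,D_j=\widetilde O(\rho e_j)$. The bound on $A_j$ uses $\partial_\tau=\zeta\partial_\zeta$.

We choose directions $(\gamma_j,1)$, each mapped into the next. The condition is
$$\gamma_{j+1}(M_j+D_j+C_j\gamma_j)=(1+A_j)\gamma_j+B_j .$$
Set $\gamma_n=0$ at $n=\lceil\varepsilon^{-2}\rceil$. For $j<n$ solve backwards:
$$\gamma_j=\frac{(M_j+D_j)\gamma_{j+1}-B_j}{1+A_j-C_j\gamma_{j+1}} .$$
Inductively $|\gamma_j|\le(1+C\varepsilon e_j^{1/2})|\gamma_{j+1}|+C$, so $\gamma_j=O(n)$. For $j\ge n$ solve forwards. There $M_j=1+O(e_j)$ and $e_j\le e^{-1/\varepsilon}$, so $\gamma_j=O(j)$.

Hence $\gamma=\gamma_0(\tau,r)$ is holomorphic, $\gamma=\widetilde O(1)$, and
$$(\gamma\partial_\tau+\partial_r)E=\prod_j(M_j+\theta_j),\qquad\sum_j|\theta_j|=\widetilde O(\rho).$$
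This product differs from $\Pi(\tau)$ by at most $\Pi_+(\tau)\big(e^{\sum|\theta_j|/\varepsilon}-1\big)$, which is $\widetilde O(\rho e^{-a(\tau)/\varepsilon})$ by Lemma 5(i). A change of $\tau$ by $\widetilde O(\rho)$ can be absorbed into the $\theta_j$.

Suppose $\tau$ is at distance at least $\varepsilon$ from $\partial\mathcal S$. Integrate $d\tau/dr=\gamma$ from $(\tau,r)$ to a point $(\tau^\flat,0)$, which depends holomorphically on $(\tau,r)$. With $R(\tau)=E(\tau,0)$ we obtain
$$E(\tau,r)=R(\tau^\flat)+r\,\Pi(\tau)+\widetilde O\big(|r|\rho\,e^{-a(\tau)/\varepsilon}\big),\qquad\tau^\flat-\tau=\widetilde O(|r|).\tag{7}$$
It remains to show that $R$ is nearly constant.

**Step 3: Near-periodicity.** Consider the Lipschitz contour and its collars
$$\mathcal G=\big\{\min\{\tau_1,X(q)-\sqrt\varepsilon\}+iq:\ |q|\le\pi/5\big\},\qquad\mathcal G_L=\mathcal G+[-L\delta,L\delta].$$
By (5), $|da/dq|\le\pi+O(\sqrt\varepsilon)$ along $\mathcal G$. Also $a$ is Lipschitz near $\mathcal G$, because $\mathcal G$ stays away from $\tau_{\rm s}$. Define the weight
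$$\Omega(\tau)=\exp\Big(-\frac{a(\tau_1)}\varepsilon+\frac{3\pi|q|}{2\delta}\Big).$$
For each fixed $L$ we then have $e^{-a/\varepsilon}=O(\Omega)$ within distance $3\delta$ of $\mathcal G_L$.

Apply (7) at $T(\tau,0)=(\tau-\delta+O(\rho^2),O(\rho^2))$, and use $E\circ T=E$. This gives a holomorphic $g=\widetilde O(\rho^2)$ with
$$R(\tau)-R(\tau-\delta+g(\tau))=\widetilde O(\rho^2\Omega).\tag{8}$$
Cauchy's estimate on discs of radius $\delta$ gives $g'=\widetilde O(\rho^2)$ and
$$R'(\tau)-(1+g'(\tau))\,R'(\tau-\delta+g(\tau))=\widetilde O(\rho^2\Omega)\tag{9}$$
on $\mathcal G_L$. Let $C_0$ be an exponent valid in (8) and (9). It does not depend on $L$.

**Step 4: A Liouville argument.** Let $H$ be the maximum of $|R'|/\Omega$ on $\mathcal G_1$, attained at $\tau^*$. We claim that $H\le\varepsilon^{-C_0-2}\rho^2$ for small $\varepsilon$. Suppose this fails along a sequence $\varepsilon\to0$.

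By Cauchy's estimate, $|R'|\le1$ on $\mathcal G_1$. For $|q|\ge0.19\pi$ we have $\Omega\ge e^{c/\varepsilon}$, because $a(\tau_1)\le\pi^2/4<0.285\pi^2$. Hence $|\operatorname{Im}\tau^*|<0.19\pi$.

The map $\tau\mapsto\tau-\delta+g(\tau)$ and its local inverse are translations up to $o(\delta)$. At most $L+1$ applications of one of them carry any point of $\mathcal G_L$ with $|q|\le0.195\pi$ into $\mathcal G_1$. By (9), $|R'|\le2H\Omega$ at all such points. So the functions
$$G_\varepsilon(\nu)=R'(\tau^*+\delta\nu)/R'(\tau^*)$$
eventually satisfy $|G_\varepsilon(\nu)|\le2e^{3\pi|\operatorname{Im}\nu|/2}$ on each compact set. A subsequence converges to an entire function $G$ with the same bound and with $G(0)=1$.

Divide (8) by $\delta R'(\tau^*)$ and pass to the limit. This gives $\int_{\nu-1}^\nu G=0$ for all $\nu$, so $G$ is 1-periodic with mean zero. Its other Fourier coefficients vanish on shifting the contour, because $3\pi/2<2\pi$. Thus $G=0$, a contradiction.

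The claim and (9) give $R'=\widetilde O(\rho^2e^{-a(\tau_1)/\varepsilon})$ on $[\tau_1-5\delta,\tau_1+5\delta]$. Substituting this in (7) proves the proposition. ∎

### A.5 Distribution of the Timing

**Lemma 7.** *Suppose $u^0\in(u_{\rm f},u_4)$ and $d^0$ is attracted to the 4-cycle of $f_{u^0}$. Start from $(z,d^0)$, with $z$ uniform on any sufficiently short fixed interval near $u^0$. For each $z$ one can select an iterate with $|t-t_1|\le3\delta$ such that Lemma 3 holds with $\alpha=1$, and*
$$\operatorname{sgn}(r)\sin\frac{\pi(t-t_{\rm s})}\delta$$
*converges in law to the sine of a uniform angle.*

*Proof.* Let $d_4(u)$ be a branch of the 4-cycle that merges into the branch $w>0$ at $u_{\rm f}$. Sample every fourth step so as to follow this branch. Let $V(u)>0$ be the sum of $uh^2$ over the 4-cycle, so that $V(u_{\rm f})=2v(u_{\rm f})$. Fix a small $\theta>0$.

*Stage 1: $u\ge u_{\rm f}+\theta$.* Write $F^4=(u-\varepsilon\Phi,\Psi)$. After boundedly many steps the orbit is in a tube around $d_4$ where $|\Psi_d|\le1-c$. The slope $\psi_j=\partial_zd_j/\partial_zu_j$ obeys
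$$\psi_{j+1}=\frac{\Psi_u+\Psi_d\psi_j}{1-\varepsilon(\Phi_u+\Phi_d\psi_j)} .$$
Contraction gives, for some $b<1$,
$$|d_j-d_4(u_j)|+|\psi_j-d_4'(u_j)|=O(b^j+\varepsilon).$$
Therefore
$$\frac{\partial_zu_{j+1}}{\partial_zu_j}=1-\varepsilon V'(u_j)+O(\varepsilon b^j+\varepsilon^2)=\frac{V(u_{j+1})}{V(u_j)}+O(\varepsilon b^j+\varepsilon^2).$$
Multiplying over $O(1/\varepsilon)$ steps gives $\partial_zu_j=(1+o(1))V(u_j)/V(z)$.

*Stage 2: $u\le u_{\rm f}+\theta$.* Here we use (4), with constants independent of $\theta$. Put $\Delta=t-t_{\rm f}$ and $p=\partial_z\log|\xi|/\partial_zt$.

The frozen 4-cycle is an analytic curve $t-\tau_{\rm f}=(\ell_0/\mu)\xi^2+O(\xi^3)$. So Stage 1 ends with
$$c\Delta\le\xi^2\le C\Delta,\qquad|p|\le C'/\Delta.\tag{10}$$
Differentiating (4) gives, whenever $|\xi|\ge\varepsilon\rho$,
$$\frac{\partial_z\bar t}{\partial_zt}=1+O\big(\varepsilon|\xi|(1+|p|)\big),\qquad
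|\bar p|\,\frac{\partial_z\bar t}{\partial_zt}\le\big(1-\ell_0\xi^2+O(\varepsilon)\big)|p|+O(1).\tag{11}$$

With $c$ small and $C,C'$ large, (10) persists while $\Delta\ge\omega$. Indeed, $\xi^2$ changes by a factor close to one in each step. It increases when $\xi^2\le2c\Delta$. When $\xi^2\ge C\Delta/2$, it decreases by a relative amount of order $\Delta$, whereas $\Delta$ decreases by the relative amount $O(\varepsilon/\Delta)=o(\Delta)$. Then (11) gives $|\bar p|\le(1-c'\Delta)|p|+O(1)$, which preserves the bound on $p$.

In particular $|\xi|\ge\varepsilon$ on entering the window, so Lemma 3 applies with $\alpha=1$. In the window $\xi^2=O(\omega)$, and (11) gives inductively $p=O(\omega/\varepsilon)$. The total change of $\log\partial_zt$ in Stage 2 is thus at most
$$C\int_0^{C\theta}\frac{d\Delta}{\sqrt\Delta}+C\,\frac{\omega^{5/2}}\varepsilon=O(\sqrt\theta)+o(1).$$
Since $\theta$ is arbitrary, $\partial_zt=(2+o(1))/V(z)$ uniformly at all iterates with $|t-t_1|\le3\delta$.

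*Conclusion.* Select the first four-step iterate with $t\le t_1$. Consecutive such iterates differ in $t$ by $(2+o(1))\delta$. So the range of $z$ splits into intervals of length $O(\varepsilon)$ on which the selected index is constant. On each of them, except the first and last, $t$ sweeps an interval of length $(2+o(1))\delta$ at asymptotically constant speed. The sign of $r$ is constant there, because $r\ne0$. This sweep is asymptotically one full period of the sine. ∎

### A.6 Proofs of the Main Theorems

Use Proposition 6 with $\tau_1=t_1$. Let $\lambda_*(\eta)$ be the sharpness of the minimum with $r=E(t_1,0)$. By (3), the nontrivial multiplier of $T$ at that minimum is
$$(1-\eta\lambda_*)^2=e^{-\delta+O(\rho)}.$$
Since $\eta\lambda_*\to2$, this gives $\lambda_*=2/\eta-\eta/2+O(\eta^3)$.

We have $e^{-a(t_1)/\varepsilon}=(1+o(1))\rho^{-1}e^{-I_*/\varepsilon}$. So the error in Proposition 6 is $\widetilde O(\rho)e^{-I_*/\varepsilon}=o(\varepsilon^{1/4}e^{-I_*/\varepsilon})$. Also $\tau=t+O(\rho)$ at the iterates in Lemma 3, and $d\lambda/du=(2+o(1))/\eta$ near $u=1$ by (2).

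Combine Lemma 3, Lemma 5(ii) and Proposition 6. For $s>u_{\rm f}$, uniformly over regular trajectories from $\mathcal R(s)$,
$$\frac{\lambda_\infty-\lambda_*}{A(\eta)}=-\alpha\operatorname{sgn}(r)\sin\frac{\pi(t-t_{\rm s})}\delta+o(1),\qquad C_*=4c_0e^{I_1}.\tag{12}$$
Here $(t,r)$ is any sampled iterate with $|t-t_1|\le3\delta$, and $I_1$ is defined by (6).

**Proof of Theorem 3.3.** For $u\in(u_{\rm f},u_4)$, apply (F2) to $f_u$ on $[0,\sqrt{1+1/u}]$. The rest of $[0,\sqrt2]$ maps into the mirror image of this interval. So the points attracted to the 4-cycle or its mirror image form an open set of full measure in $(u_{\rm f},u_4)\times[-\sqrt2,\sqrt2]$.

On each short horizontal segment in this set, Lemma 7 and (12) give the arcsine law. Approximate the conditional densities of $u$ in $L^1$ by step functions on such segments, and then integrate over $d$ by dominated convergence. ∎

**Proof of Theorem 3.2.** By (12), the rescaled set lies in $[-1-o(1),1+o(1)]$. We must show that it becomes dense there, even when $s$ is in the chaotic range.

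Fix $\sigma\in(u_{\rm f},\min\{s,u_4\})$. From slightly below $\sigma$ up to $u_{\max}$, the 2-cycle is uniformly repelling and lies in $|d|\le2/\sqrt3$. So $T$ has an inverse branch on a thin fixed tube around the branch $w>0$. It keeps points in the tube and raises $u$ by between $c\varepsilon$ and $C\varepsilon$.

Hence every point of a fixed neighborhood of this branch at level $\sigma$ lies on a trajectory from $\mathcal R(s)$. Apply Theorem 3.3 to the uniform density on that neighborhood. The arcsine law has support $[-1,1]$, which proves the density. ∎

**Proof of Theorem 3.1.** Choose $\sigma\in(1,\min\{s,u_{\rm f}\})$ with $\sigma\ne u_{\rm s}$, and let $\tau_1$ be its frozen time coordinate. By Lemma 2 and (3), every regular trajectory from $\mathcal R(s)$ satisfies
$$|\bar r|\le(1-c)|r|+C\rho^2$$
during the last $c/\varepsilon$ steps before level $\sigma$. So it has an iterate with $|r|\le\rho$ and $|\tau-\tau_1|\le4\delta$.

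By Proposition 6, the trajectory converges to a global minimum. Together with Lemma 5(i) and (2), the proposition gives
$$\operatorname{diam}\Lambda_\eta(s)\le\varepsilon^{-C}e^{-I(\sigma)/\varepsilon}.$$
Letting $\sigma$ increase to $\min\{s,u_{\rm f}\}$ proves the upper bound.

For $s\ge u_{\rm f}$, the lower bound follows from Theorem 3.2 applied to any larger value of $s$. For $s<u_{\rm f}$, choose $\sigma\in(s,u_{\rm f})$ with $\sigma\neq u_{\rm s}$, and let $\tau_1$ be its time coordinate. Pick $\tau$ within $\delta$ of $\tau_1$ with $(\tau-t_{\rm s})/\delta\in\mathbb Z+\frac12$.

Every factor of $\Pi(\tau)$ then has modulus at least $c\varepsilon$, and only boundedly many have modulus below $\varepsilon$. So $|\Pi(\tau)|\ge c\,\Pi_+(\tau)$. The points $(\tau,\pm\rho)$ lie in $\mathcal R(s)$, and they are regular because $\zeta$ never vanishes along their orbits. Proposition 6 and Lemma 5(i) give
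$$|E(\tau,\rho)-E(\tau,-\rho)|\ge\rho\,|\Pi(\tau)|\ge\varepsilon^Ce^{-I(\sigma)/\varepsilon}.$$
Letting $\sigma$ decrease to $s$ completes the proof. ∎
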